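# The Sharp Order of Characteristic and Universal Tensor Product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor product of universal kernels is universal, and two characteristic kernels yield a Hilbert–Schmidt independence criterion (HSIC) that detects dependence. We make both statements quantitative for arbitrary bounded kernels on metric spaces. Call a kernel universal of order $p$ if its embedding norm dominates the $p$-th power of the bounded Lipschitz norm on bounded sets of signed measures. We prove that if two kernels have orders $p_1\le p_2$, then their tensor product has every order larger than $p_1^2+p_2$. This threshold is optimal, for the maximum mean discrepancy (MMD) and for HSIC alike. We also give bounds for any number of components, and a sharp refinement that depends on the dimension.

## 1. Introduction

A bounded kernel $k$ represents a probability measure $\mathbb P$ by its mean embedding $\mu_k(\mathbb P)$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. The distance between two embeddings is $\mathrm{MMD}_k(\mathbb P,\mathbb Q)$. On a product of $M$ spaces one commonly uses $k=\otimes_{m=1}^Mk_m$, and the MMD between a joint law and the product of its marginals is then $\mathrm{HSIC}_k(\mathbb P)$.

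Szabó and Sriperumbudur (2018) studied when these quantities can vanish. Their Theorem 5 states that, for $c_0$-kernels on locally compact Polish spaces, $\otimes_mk_m$ is $c_0$-universal if and only if every $k_m$ is. Their Theorem 3, which extends work of Lyons (2013), states that for $M=2$ HSIC detects dependence exactly when both kernels are characteristic. Guella (2024, Section 5) later characterized the product kernels that detect joint independence for every $M$. Cribeiro-Ramallo et al. (2026) related the underlying notions for unbounded kernels.

These are injectivity results. Since MMD and HSIC are only observed up to sampling error, one also needs to know what a *small* value implies. The usual form of an answer is

$$\mathrm{MMD}_k(\mathbb P,\mathbb Q)\ge c\,W(\mathbb P,\mathbb Q)^p,\tag{1}$$

where $W$ is the 1-Wasserstein distance. Such comparisons have been studied for translation invariant and energy-type kernels on Euclidean spaces (Vayer and Gribonval, 2023; Modeste and Dombry, 2024; Colasanto et al., 2026; Letrouit and Mérigot, 2026). We know of no result that transfers (1) from general components to their tensor product.

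Our **goal** is to prove such a result with the best exponent. We find the following.

1. Polynomial bounds always pass to the product, with no assumption on smoothness, invariance or dimension.
2. For translation invariant kernels on tori the exponents add.
3. In general they do not: for two components, **the smaller exponent is squared**. Additivity already fails for continuous kernels on $[0,1]$.

The table gives the worst-case exponent of $k_1\otimes k_2$, for both MMD and HSIC, when the components are universal of orders $p_1\le p_2$.

| Components | Optimal exponent |
|---|---|
| translation invariant, on tori | $p_1+p_2$ |
| arbitrary, on $[0,1]^d$, with $p_1>\max(1,d/2)$ | $p_1+p_2+(p_1-1)d/2$ |
| arbitrary, on arbitrary metric spaces | $p_1^2+p_2$ (as an infimum) |

Section 2 fixes notation and Section 3 formulates the problem. The results are stated in Section 4 and proved in Section 5.

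## 2. Definitions and Notation

Write $[M]=\{1,\dots,M\}$. Every space $(\mathcal X,\rho)$ is a separable metric space with at least two points and with $\rho\le1$. The last condition can be arranged by truncating the metric. Products carry the maximum metric. The letters $c,C$ denote positive constants that may change from line to line.

A set is *$r$-separated* if its points are at mutual distance at least $r$. Let $N(r)$ be the largest size of such a set. Let $n(\epsilon)$ be the largest size of an $r$-separated set contained in an open ball of radius $2r$, over all $r\in[\epsilon,1]$, and put

$$L(\epsilon)=\log_2\big(2n(\epsilon)\big),\qquad\text{so that}\qquad 1\le L(\epsilon)\le\log_2\big(2N(\epsilon)\big).$$

The space is *doubling* if $L$ is bounded. A subscript $m$ refers to the space $\mathcal X_m$.

A compact space is *$d$-regular*, $d>0$, if it carries a Borel measure giving every ball of radius $r\le1$ a mass between $cr^d$ and $Cr^d$. Examples are $[0,1]^d$ and, for real $d\ge1$, the interval $[0,1]$ with metric $|x-y|^{1/d}$. Comparing masses of balls shows that a $d$-regular space has the following properties:

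- it is doubling, and $N(r)\le Cr^{-d}$;
- each fixed ball contains an $r$-separated set of size at least $cr^{-d}$, where $c$ depends on the ball;
- for some $\kappa\in(0,1)$, all $x'$ and all $r\le1$, there is an $x$ with $\kappa r\le\rho(x,x')\le r$.

Let $\mathcal M_b(\mathcal X)$ be the finite signed Borel measures, with total variation norm $\|\cdot\|_{TV}$. Let $\mathrm{BL}(\mathcal X)$ be the set of 1-Lipschitz functions bounded by 1, and put $\|\mathbb F\|_{BL}=\sup_{f\in\mathrm{BL}(\mathcal X)}\int f\,d\mathbb F$. By Kantorovich–Rubinstein duality, $W(\mathbb P,\mathbb Q)=\|\mathbb P-\mathbb Q\|_{BL}$.

Kernels are bounded and Borel in each variable. The embedding is defined by $\langle\mu_k(\mathbb F),h\rangle=\int h\,d\mathbb F$ for $h\in\mathcal H_k$, and $\|\mathbb F\|_k:=\|\mu_k(\mathbb F)\|_{\mathcal H_k}$. We use the standard identities

$$\mathcal H_{\otimes_mk_m}=\otimes_m\mathcal H_{k_m},\qquad \|\otimes_m\mathbb F_m\|_{\otimes_mk_m}=\prod_m\|\mathbb F_m\|_{k_m},\qquad\|\mathbb F\|_{k+k'}^2=\|\mathbb F\|_k^2+\|\mathbb F\|_{k'}^2 .$$

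## 3. Problem Formulation

We attach an exponent to the $\mathcal F$-ispd (integrally strictly positive definite) properties of Szabó and Sriperumbudur (2018).

**Definition 1.** Let $p\ge1$ and $\mathcal F\subseteq\mathcal M_b(\mathcal X)$. A kernel $k$ is *$\mathcal F$-ispd of order $p$* if, for some $c>0$,

$$\|\mathbb F\|_k\ge c\,\|\mathbb F\|_{BL}^p\qquad\text{for all }\mathbb F\in\mathcal F\text{ with }\|\mathbb F\|_{TV}\le2 .$$

In this case we call $k$

- *universal of order $p$* if $\mathcal F=\mathcal M_b(\mathcal X)$;
- *characteristic of order $p$* if $\mathcal F=\{\mathbb F:\mathbb F(\mathcal X)=0\}$;
- *$\mathcal I$-characteristic of order $p$* if $\mathcal X=\times_m\mathcal X_m$ and $\mathcal F=\mathcal I$, the set of differences $\mathbb P-\otimes_m\mathbb P_m$ between a probability measure and the product of its marginals.

Each property implies the next, and each becomes weaker as $p$ grows. The second is (1). The third says that $\mathrm{HSIC}_k(\mathbb P)\ge c\,W(\mathbb P,\otimes_m\mathbb P_m)^p$.

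To cover kernels with no finite order, we also use the *approximation cost*

$$A_k(\epsilon)=\sup_{f\in\mathrm{BL}(\mathcal X)}\ \inf\{\|h\|_{\mathcal H_k}:\|f-h\|_\infty\le\epsilon\}\in[0,\infty].$$

By weak compactness, the infimum is attained when it is finite.

**Lemma 2.**

(i) $A_k(\epsilon)\le a$ if and only if $\|\mathbb F\|_{BL}\le a\|\mathbb F\|_k+\epsilon\|\mathbb F\|_{TV}$ for all $\mathbb F\in\mathcal M_b(\mathcal X)$.

(ii) $k$ is universal of order $p$ if and only if $A_k(\epsilon)\le C\epsilon^{1-p}$ for $0<\epsilon\le1$.

(iii) If $k$ is characteristic of order $p$, then $k+1$ is universal of order $p$.

(iv) If $k$ is characteristic of order $p$, then $N(r)\le Cr^{-2p}$ for $0<r\le1$.

Parts (i)–(iii) are quantitative forms of familiar duality facts (see Simon-Gabriel and Schölkopf, 2018). Part (iv) is the metric version of the restriction $p\ge d/2$ that Vayer and Gribonval (2023) observed on Euclidean balls.

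The problem is to determine the order of $\otimes_mk_m$ from the orders of the $k_m$.

## 4. Main Results

Our first result holds for all kernels, whether or not they have a finite order.

**Theorem 3.** Let $\mathcal X_1$ be totally bounded. Let $\epsilon=2^{-J}$ with $J\ge0$ an integer, and put $L=L_1(\epsilon)$ and $S=\sum_{j=0}^JN_1(2^{-j})^{1/2}$. If $\delta>0$ and both $A_{k_1}(\delta)$ and $A_{k_2}(\epsilon)$ are finite, then

$$A_{k_1\otimes k_2}\big(3\epsilon+192\,LS\delta\big)\le\frac{86\,L}{\epsilon}\,A_{k_1}(\delta)\,A_{k_2}(\epsilon).$$

**Remark.** Theorem 3 contains the sufficiency part of Theorem 5 of Szabó and Sriperumbudur (2018). If $\mathcal X$ is compact and $\mathcal H_k\subseteq C(\mathcal X)$, the Arzelà–Ascoli theorem shows that $\mathcal H_k$ is dense exactly when $A_k(\epsilon)<\infty$ for all $\epsilon>0$. By Theorem 3, this finiteness passes to products.

For $c_0$-universal kernels on locally compact Polish spaces, extend $k_m$ by zero to the one-point compactification. There $k_m+1$ is universal, and hence so is $\otimes_m(k_m+1)$. The measure $\tilde{\mathbb F}=\int\otimes_m(\delta_{x_m}-\delta_\infty)\,d\mathbb F(x)$ restricts to $\mathbb F$ and satisfies $\|\tilde{\mathbb F}\|_{\otimes_m(k_m+1)}=\|\mathbb F\|_{\otimes_mk_m}$. So $\|\mathbb F\|_{\otimes_mk_m}=0$ forces $\mathbb F=0$.

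For kernels of finite order we obtain an explicit exponent.

**Theorem 4.** Let $M\ge2$ and let $k_m$ be characteristic of order $p_m$ for $m\in[M]$. For $m<M$, let $d_m>0$ satisfy $N_m(r)\le Cr^{-d_m}$ for $r\le 1$. Put

$$q^*=\sum_{m=1}^Mp_m+\frac12\sum_{m=1}^{M-1}(p_m-1)d_m .$$

Let $q>q^*$. If $\mathcal X_1,\dots,\mathcal X_{M-1}$ are doubling, $q=q^*$ is also allowed.

(i) If each $k_m$ is universal of order $p_m$, then $\otimes_mk_m$ is universal, characteristic and $\mathcal I$-characteristic of order $q$.

(ii) If $M=2$, then $k_1\otimes k_2$ is $\mathcal I$-characteristic of order $q$, without any universality assumption.

The choice $d_m=2p_m$ is always admissible, and gives

$$q^*=p_1^2+\dots+p_{M-1}^2+p_M .$$

Hypotheses of this kind are necessary. The next statement uses product witnesses, as in Lyons (2013), Szabó and Sriperumbudur (2018) and Guella (2024).

**Proposition 5.** Let $M\ge2$. If $\otimes_mk_m$ is characteristic of order $q$, then every $k_m$ is universal of order $q$. If $\otimes_mk_m$ is $\mathcal I$-characteristic of order $q$, then every $k_m$ is characteristic of order $q$, and is universal of order $q$ when $M\ge3$.

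Under translation invariance, a standard Fourier argument removes the second sum in $q^*$.

**Proposition 6.** Let $k_m$ be continuous translation invariant kernels on tori, universal of orders $p_m$. Then $\otimes_mk_m$ is universal of order $\sum_mp_m$. For all $M\ge2$ and $p_m\ge1$, there are such kernels whose product is not $\mathcal I$-characteristic of any smaller order.

This might suggest that the second sum is an artifact of the proof. Our second main theorem shows that it is not.

**Theorem 7.** Let $M\ge2$, let $\mathcal X_m$ be $d_m$-regular with $d_M\ge d_1+\dots+d_{M-1}$, and let $p_m>\max(1,d_m/2)$. There are continuous kernels $k_m$ on $\mathcal X_m$, universal of orders $p_m$, such that $\otimes_mk_m$ is not $\mathcal I$-characteristic of any order smaller than

$$q_*=\sum_{m=1}^Mp_m+\frac12\Big(\min_{m\in[M]}p_m-1\Big)\sum_{m=1}^{M-1}d_m .$$

If $p_1=\dots=p_{M-1}\le p_M$, then $q_*=q^*$. Regular spaces are doubling, so in this case the best exponent is exactly $q^*$ and it is attained. For instance, two kernels on $[0,1]$ that are universal of order $p>1$ always have a product of order $(5p-1)/2$, and no smaller number works in general.

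Finally, we let the spaces vary. Let $q_{\rm opt}(p_1,\dots,p_M)$ be the infimum of those $q$ for which every product of kernels universal of orders $p_1,\dots,p_M$ is universal of order $q$.

**Corollary 8.**

(i) For all $1\le p_1\le p_2$,
$$q_{\rm opt}(p_1,p_2)=p_1^2+p_2 .$$
More generally, $q_{\rm opt}(p,\dots,p,p_M)=(M-1)p^2+p_M$ whenever $p_M\ge(M-1)p$. These values are unchanged if the product is only required to be $\mathcal I$-characteristic of order $q$.

(ii) For $M\ge 2$ equal orders, $\lfloor M/2\rfloor(p^2+p)\le q_{\rm opt}(p,\dots,p)\le(M-1)p^2+p$.

Thus $q_{\rm opt}$ is determined completely for two components. For $M\ge3$ equal orders $p>1$ we determine it only within a factor of two. We also leave open whether $q=q^*$ is allowed in Theorem 4 on spaces that are not doubling.

## 5. Proofs

### 5.1 Proof of Lemma 2

(i) For the direct implication, integrate $f=h+(f-h)$. For the converse, consider

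$$K=\{h+e:\|h\|_{\mathcal H_k}\le a,\ \|e\|_\infty\le\epsilon\}\subseteq\mathbb R^{\mathcal X}.$$

This set is convex, and it is compact in the product topology by weak compactness and Tychonoff's theorem. If some $f\in\mathrm{BL}(\mathcal X)$ were outside $K$, the Hahn–Banach theorem would give a finitely supported $\mathbb F$ with $\int f\,d\mathbb F>a\|\mathbb F\|_k+\epsilon\|\mathbb F\|_{TV}$. This contradicts the assumption.

(ii) Suppose $k$ is universal of order $p$ and $\|\mathbb F\|_{TV}=1$. Then either $\|\mathbb F\|_{BL}\le\epsilon$, or $\|\mathbb F\|_{BL}\le\epsilon^{1-p}\|\mathbb F\|_{BL}^p\le C\epsilon^{1-p}\|\mathbb F\|_k$. Now apply (i). For the converse, apply (i) with $\epsilon=\|\mathbb F\|_{BL}/4$.

(iii) Fix $x_0$. If $\|\mathbb F\|_{TV}\le2$, write $\mathbb F=2\mathbb G+t\delta_{x_0}$ with $t=\mathbb F(\mathcal X)$. Then $\mathbb G(\mathcal X)=0$ and $\|\mathbb G\|_{TV}\le2$, so

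$$\|\mathbb F\|_{BL}^p\le C(\|\mathbb G\|_k+|t|)\le C(\|\mathbb F\|_k+|t|)\le C\|\mathbb F\|_{k+1}.$$

(iv) By (iii) we may assume that $k$ is universal of order $p$. Let $x_1,\dots,x_n$ be $r$-separated, and let $\mathbb F=n^{-1}\sum_i\sigma_i\delta_{x_i}$ with independent uniform signs $\sigma_i$. The function $\sum_i\sigma_i(r/2-\rho(\cdot,x_i))_+$ belongs to $\mathrm{BL}(\mathcal X)$, so $\|\mathbb F\|_{BL}\ge r/2$. On the other hand, $\mathbb E\|\mathbb F\|_k^2\le\sup_xk(x,x)/n$. Hence $n\le Cr^{-2p}$. ∎

### 5.2 Proof of Theorem 3

We need two lemmas. The first gives partitions of unity with logarithmic Lipschitz constants. These are known from Lipschitz extension theory (see Lee and Naor, 2005), and we include a short proof.

**Lemma 9.** Let $\mathcal X$ be totally bounded, let $r\in[\epsilon,1]$ and $L=L(\epsilon)$, and let $Z$ be a maximal $r$-separated set. There are functions $\psi_z\ge0$, $z\in Z$, such that $\sum_z\psi_z=1$, $\psi_z(x)=0$ when $\rho(x,z)\ge2r$, and

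$$\sum_z|\psi_z(x)-\psi_z(x')|\le8L\,\rho(x,x')/r .$$

*Proof.* Put $v_z(x)=(2-\rho(x,z)/r)_+$, and let $\|\cdot\|_L$ be the $\ell_L$ norm on $\mathbb R^Z$. Maximality of $Z$ gives $\|v(x)\|_L\ge1$. The vector $v(x)-v(x')$ has at most $2^L$ nonzero entries, so its norm is at most $2\rho(x,x')/r$.

Thus $u(x)=v(x)/\|v(x)\|_L$ satisfies $\|u(x)-u(x')\|_L\le4\rho(x,x')/r$. Set $\psi_z=u_z^L$. The mean value theorem and Hölder's inequality give

$$\sum_z|\psi_z(x)-\psi_z(x')|\le L\,\|u(x)-u(x')\|_L\Big(\sum_z\max\{\psi_z(x),\psi_z(x')\}\Big)^{1-1/L}.$$

The last factor is at most 2. ∎

The main difficulty is that the approximant of a Lipschitz function need not depend linearly on that function, so approximation procedures cannot simply be tensorized. The next lemma deals with this by averaging. It combines John's theorem with the Gaussian sign identity used in proofs of Grothendieck's inequality (Rietz, 1974).

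**Lemma 10.** Let $(\psi_\alpha)$ be finitely many functions such that $\sum_\alpha s_\alpha\psi_\alpha\in B\cdot\mathrm{BL}(\mathcal X_1)$ whenever all $|s_\alpha|\le1$. Let $h_\alpha\in\mathcal H_{k_2}$ span a space $V$ of dimension at most $n$, with $\|h_\alpha\|_{\mathcal H_{k_2}}\le a$ and $\|h_\alpha\|_\infty\le b$. If $A_{k_1}(\delta)<\infty$, there is $g\in\mathcal H_{k_1}\otimes\mathcal H_{k_2}$ with

$$\|g\|\le\sqrt\pi\,aB\,A_{k_1}(\delta),\qquad\Big\|g-\sum_\alpha\psi_\alpha\otimes h_\alpha\Big\|_\infty\le\sqrt{2n}\,bB\delta .$$

*Proof.* We may assume $V\ne\{0\}$. By John's theorem (Pisier, 1989, Chapter 3), $V$ has a Euclidean norm $|\cdot|_0$ with $\|h\|_\infty\le|h|_0\le\sqrt n\|h\|_\infty$. Define another Euclidean norm, with inner product $(\cdot,\cdot)$, by

$$|h|^2=\frac{\|h\|_{\mathcal H_{k_2}}^2}{2a^2}+\frac{|h|_0^2}{2nb^2}.$$

Then, for all $\alpha$ and all $h\in V$,

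$$|h_\alpha|\le1,\qquad\|h\|_{\mathcal H_{k_2}}\le\sqrt2\,a|h|,\qquad\|h\|_\infty\le\sqrt{2n}\,b|h| .\tag{2}$$

Let $\xi$ be a standard Gaussian vector in $(V,|\cdot|)$, and put $s_\alpha=|h_\alpha|\operatorname{sign}(\xi,h_\alpha)$. Rotation invariance gives $\mathbb E[s_\alpha\xi]=\sqrt{2/\pi}\,h_\alpha$. With $f_\xi=\sum_\alpha s_\alpha\psi_\alpha$ we therefore have

$$\sum_\alpha\psi_\alpha\otimes h_\alpha=\sqrt{\pi/2}\;\mathbb E[f_\xi\otimes\xi].$$

The random function $f_\xi$ takes finitely many values. For each value choose $g_\xi\in\mathcal H_{k_1}$ with $\|g_\xi\|\le BA_{k_1}(\delta)$ and $\|g_\xi-f_\xi\|_\infty\le B\delta$. Set $g=\sqrt{\pi/2}\,\mathbb E[g_\xi\otimes\xi]$.

For $y\in\mathcal X_2$, the variable $\xi(y)$ is centered Gaussian, with standard deviation at most $\sqrt{2n}\,b$ by (2). The error at $(x,y)$ is thus at most $\sqrt{\pi/2}\,B\delta\,\mathbb E|\xi(y)|\le\sqrt{2n}\,bB\delta$.

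To bound the norm, let $\xi_i$ be the coordinates of $\xi$ in an orthonormal basis of $(V,|\cdot|)$. By Bessel's inequality, the squared norm of $\mathbb E[g_\xi\otimes\xi]$ in $\mathcal H_{k_1}\otimes(V,|\cdot|)$ satisfies

$$\sum_i\|\mathbb E[\xi_ig_\xi]\|^2\le\mathbb E\|g_\xi\|^2\le B^2A_{k_1}(\delta)^2 .$$

By (2), passing to $\mathcal H_{k_1}\otimes\mathcal H_{k_2}$ multiplies the norm by at most $\sqrt2\,a$. ∎

We now prove the theorem. Let $f\in\mathrm{BL}(\mathcal X_1\times\mathcal X_2)$. For $0\le j\le J$ put $r_j=2^{-j}$, and take $Z_j\subseteq\mathcal X_1$ and $(\psi^j_z)$ from Lemma 9 at scale $r_j$. For each $z\in\bigcup_jZ_j$, choose $h_z\in\mathcal H_{k_2}$ with $\|h_z\|\le A_{k_2}(\epsilon)$ and $\|h_z-f(z,\cdot)\|_\infty\le\epsilon$.

Let $f_j=\sum_{z\in Z_j}\psi_z^j\otimes h_z$. Then $\|f-f_J\|_\infty\le3\epsilon$, and for $j\ge1$,

$$f_j-f_{j-1}=\sum_{(z,z')\in I_j}\psi^j_z\psi^{j-1}_{z'}\otimes(h_z-h_{z'}).\tag{3}$$

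Here $I_j$ is the set of pairs in $Z_j\times Z_{j-1}$ with $\psi_z^j\psi_{z'}^{j-1}\not\equiv0$. Such a pair has $\rho_1(z,z')<6r_j$, so $\|h_z-h_{z'}\|_\infty\le6r_j+2\epsilon\le8r_j$.

The products $\psi_z^j\psi_{z'}^{j-1}$ are nonnegative and sum to one. As a map into $\ell_1(I_j)$ they are Lipschitz with constant $8L/r_j+8L/r_{j-1}=12L/r_j$. Hence Lemma 10 applies to (3) with

$$B=12L/r_j,\qquad a=2A_{k_2}(\epsilon),\qquad b=8r_j,\qquad n=2N_1(r_j).$$

It also applies to $f_0$, with these parameters at $j=0$.

The approximant at level $j$ has norm at most $43L\,2^jA_{k_1}(\delta)A_{k_2}(\epsilon)$ and uniform error at most $192L\delta N_1(r_j)^{1/2}$. Summing over $0\le j\le J$ proves the theorem. ∎

### 5.3 Proof of Theorem 4

(i) First let $M=2$. In Theorem 3 we have $S\le C\epsilon^{-d_1/2}$. Choose $\delta=\epsilon/(192LS)$. Lemma 2(ii) gives

$$A_{k_1\otimes k_2}(4\epsilon)\le C\,\frac L\epsilon\Big(\frac{LS}{\epsilon}\Big)^{p_1-1}\epsilon^{1-p_2}\le CL^{p_1}\epsilon^{1-q^*}.$$

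We always have $L\le C\log(2/\epsilon)$, and $L\le C$ if $\mathcal X_1$ is doubling. Since $A_{k_1\otimes k_2}$ is nonincreasing, Lemma 2(ii) gives the claim.

For general $M$, apply this to $k_m$ and $k_{m+1}\otimes\dots\otimes k_M$, for $m=M-1,\dots,1$. Each step adds $p_m+(p_m-1)d_m/2$ to the order, plus an arbitrarily small amount if $\mathcal X_m$ is not doubling.

(ii) By Lemma 2(iii) and part (i), the kernel $(k_1+1)\otimes(k_2+1)$ is universal of order $q$. Both marginals of any $\mathbb F\in\mathcal I$ vanish. Expanding the product therefore gives $\|\mathbb F\|_{(k_1+1)\otimes(k_2+1)}=\|\mathbb F\|_{k_1\otimes k_2}$.

The choice $d_m=2p_m$ is admissible by Lemma 2(iv). ∎

### 5.4 Proof of Proposition 5

By symmetry it suffices to treat $k_1$. For $m\ge2$ fix distinct points $x_m,x_m'\in\mathcal X_m$. Given $\mathbb G\in\mathcal M_b(\mathcal X_1)$ with $\|\mathbb G\|_{TV}=1$, put

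$$\mathbb F=\mathbb G\otimes\bigotimes_{m\ge2}\tfrac12(\delta_{x_m}-\delta_{x'_m}).$$

Then $\mathbb F$ has mass zero and $\|\mathbb F\|_{\otimes_mk_m}\le C\|\mathbb G\|_{k_1}$. Testing against $M^{-1}f\otimes\bigotimes_{m\ge2}\rho_m(\cdot,x'_m)$, with $f\in\mathrm{BL}(\mathcal X_1)$, gives $\|\mathbb F\|_{BL}\ge c\|\mathbb G\|_{BL}$. After rescaling $\mathbb G$, this proves the first claim.

If $M\ge3$ or $\mathbb G(\mathcal X_1)=0$, every one-coordinate marginal of $\mathbb F$ vanishes. The measure $|\mathbb F|$ is a product probability measure, and $|\mathbb F|+\mathbb F$ is then a probability measure with the same marginals. So $\mathbb F\in\mathcal I$, and the other claims follow. ∎

### 5.5 Proof of Proposition 6

On $\mathbb R^d/\mathbb Z^d$, write $k(x,y)=\sum_{n\in\mathbb Z^d}\hat k(n)e^{2\pi i\,n\cdot(x-y)}$. We claim that $k$ is universal of order $p$ if and only if

$$\hat k(n)\ge c(1+|n|)^{-2p}\qquad\text{for all }n.\tag{4}$$

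For necessity, take $\mathbb F=\cos(2\pi n\cdot x)\,dx$. It satisfies $\|\mathbb F\|_k^2\le\hat k(n)$ and $\|\mathbb F\|_{BL}\ge c/(1+|n|)$.

For sufficiency, let $h$ be the convolution of $f\in\mathrm{BL}$ with a periodized Gaussian of width $\epsilon$. Then $\|f-h\|_\infty\le C\epsilon$ and

$$\|h\|_{\mathcal H_k}^2\le C\sum_n(1+|n|)^{2p}e^{-c\epsilon^2|n|^2}|\hat f(n)|^2\le C\epsilon^{2-2p}\sum_n(1+|n|)^2|\hat f(n)|^2\le C\epsilon^{2-2p}.$$

Lemma 2(ii) proves the claim. Multiplying the inequalities (4) for the components gives (4) for the product, with $p=\sum_mp_m$.

For optimality, take $\hat k_m(n)=(1+|n|)^{-2p_m}$ on the circle. Let $\mathbb P$ have density $1+\prod_m\cos(2\pi nx_m)$, where $n\ge1$. Its marginals are uniform, $W(\mathbb P,\otimes_m\mathbb P_m)\ge c/n$, and its HSIC is at most $n^{-\sum_mp_m}$. ∎

### 5.6 Proof of Theorem 7

The proof has five steps.

1. We show how to prescribe differences of a feature map on selected pairs of points.
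2. We construct a tensor with two representations of very different total weight.
3. We place this configuration in the spaces at a sequence of scales.
4. We verify that the resulting kernels have orders $p_m$.
5. We use the two representations to build dependent laws with very small HSIC.

Constants may depend on the spaces and on the $p_m$, but not on the scales.

**Step 1: prescribing differences.**

**Lemma 11.** Let $\mathcal X$ be $d$-regular and $p>\max(1,d/2)$. Let $(x_\alpha,x'_\alpha)$ be a sequence of pairs with $\rho(x_\alpha,x'_\alpha)\to0$. Let $\chi_\alpha:\mathcal X\to[0,1]$ be continuous functions with disjoint supports, such that $\chi_\alpha(x_\alpha)=1$ and $\chi_\alpha(x'_\beta)=0$ for all $\alpha,\beta$. Let $w_\alpha$ be vectors in a Hilbert space $\mathcal K$ with $\|w_\alpha\|\to0$.

Suppose that for every $f\in\mathrm{BL}(\mathcal X)$ and $\epsilon\in(0,1]$ there is $u\in\mathcal K$ with

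$$\|u\|\le C\epsilon^{1-p},\qquad\sup_\alpha\big|\langle u,w_\alpha\rangle-f(x_\alpha)+f(x'_\alpha)\big|\le C\epsilon .\tag{5}$$

Then there is a continuous kernel, universal of order $p$, with a feature map $\phi$ into a Hilbert space containing $\mathcal K$, such that $\phi(x_\alpha)-\phi(x'_\alpha)=w_\alpha$ for all $\alpha$. Moreover, $\|\phi(x'_\alpha)\|$ is bounded by a constant depending only on $\mathcal X$ and $p$.

*Proof.* We first build one kernel of order $p$. Take partitions $\psi^j$ at all scales $2^{-j}$ from Lemma 9. Put $I_0=Z_0$, and define $I_j$ for $j\ge1$ as in (3). For $\iota\in I_j$, write $\Psi_\iota$ for the corresponding function $\psi^0_z$ or $\psi_z^j\psi_{z'}^{j-1}$. Regularity gives $|I_j|\le C2^{jd}$. Since $2p>d$, the series

$$k^0(x,y)=\sum_{j\ge0}2^{-j(2p-d)}\sum_{\iota\in I_j}\Psi_\iota(x)\Psi_\iota(y)$$

converges uniformly to a continuous kernel.

For $f\in\mathrm{BL}(\mathcal X)$, the function $\sum_zf(z)\psi_z^J$ is within $2^{1-J}$ of $f$. Telescoping as in (3) writes it as $\sum_{j\le J}\sum_{\iota\in I_j}c_\iota\Psi_\iota$, with $|c_\iota|\le6\cdot2^{-j}$. Since $p>1$, its squared RKHS norm is at most $C\sum_{j\le J}2^{j(2p-2)}\le C2^{2J(p-1)}$. So $k^0$ is universal of order $p$.

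Let $\phi^0$ be the canonical feature map of $k^0$. Define $\phi:\mathcal X\to\mathcal H_{k^0}\oplus\mathcal K$ by

$$\phi(x)=\Big(\phi^0(x)-\sum_\alpha\chi_\alpha(x)\big[\phi^0(x_\alpha)-\phi^0(x'_\alpha)\big],\ \ \sum_\alpha\chi_\alpha(x)w_\alpha\Big).$$

The terms of each series have disjoint supports and tend to zero uniformly, so $\phi$ is continuous. Also $\phi(x'_\alpha)=(\phi^0(x'_\alpha),0)$ and $\phi(x_\alpha)=(\phi^0(x'_\alpha),w_\alpha)$.

Given $f$ and $\epsilon$, choose $h\in\mathcal H_{k^0}$ with $\|h\|\le C\epsilon^{1-p}$ and $\|f-h\|_\infty\le\epsilon$, and choose $u$ as in (5). Then

$$\langle(h,u),\phi(\cdot)\rangle=h+\sum_\alpha\chi_\alpha\big[\langle u,w_\alpha\rangle-h(x_\alpha)+h(x'_\alpha)\big]$$

is within $C\epsilon$ of $f$ and has RKHS norm at most $C\epsilon^{1-p}$. Lemma 2(ii) finishes the proof. ∎

**Step 2: one tensor, two representations.**

Give each finite set the uniform probability measure. Call a subspace $E\subseteq L_2(\Omega)$ *$K$-Euclidean* if $\|g\|_2\le K\|g\|_1$ for all $g\in E$. We use the following form of Kashin's theorem (Kashin, 1977; Szarek, 1978; see Pisier, 1989, Chapter 6):

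> There is an absolute constant $K$ such that, for every $n$, a uniformly random $2n$-dimensional subspace of $L_2([3n])$ is $K$-Euclidean with probability greater than $1/2$.

The connection between such splittings and Grothendieck's inequality is classical (see Pisier, 1986). The next lemma adapts that idea.

**Lemma 12.** Let $n_1,\dots,n_{M-1}$ be powers of two, and put $n=n_M=\prod_{m<M}n_m$. Let $\Omega_m=[3n_m]$ for $m<M$, and $\Omega_M=\times_{m<M}\Omega_m$. For $\omega=(\omega_1,\dots,\omega_{M-1})\in\Omega_M$, put $\omega_M=\omega$.

There are Euclidean spaces $V_m$, vectors $e^m_i$ ($i\in[n_m]$) and $v^m_\omega$ ($\omega\in\Omega_m$) in $V_m$ of norm at most $C\sqrt{n_m}$, and signs $\eta_{\mathbf i}$ ($\mathbf i\in\times_{m\le M}[n_m]$), with the following properties. Here $C$ depends only on $M$.

(a) For every $m$ and $s\in[-1,1]^{n_m}$ there is $h\in V_m$ with $\|h\|\le C$, with $\langle h,e_i^m\rangle=s_i$ for all $i$, and with $|\langle h,v_\omega^m\rangle|\le C$ for all $\omega$.

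(b) With $\mathbf i$ and $\omega\in\Omega_M$ uniformly distributed,

$$T:=\mathbb E_{\mathbf i}\Big[\eta_{\mathbf i}\bigotimes_{m=1}^Me^m_{i_m}\Big]=n^{-1/2}\,\mathbb E_\omega\Big[\bigotimes_{m=1}^Mv^m_{\omega_m}\Big],\qquad\|T\|=1 .$$

*Proof.* For $m<M$, Kashin's theorem and a union bound give an orthogonal splitting $L_2(\Omega_m)=Y_m\oplus Y_m'\oplus Y_m''$ into subspaces of dimension $n_m$, such that both

$$V_m=Y_m\oplus Y'_m\qquad\text{and}\qquad E_m=Y_m\oplus Y''_m$$

are $K$-Euclidean. In $L_2(\Omega_M)$ put

$$Y_M=\bigotimes_{m<M}Y_m,\qquad E_M=\bigotimes_{m<M}V_m,\qquad V_M=Y_M\oplus E_M^\perp .$$

The space $E_M$ is $K^{M-1}$-Euclidean. Indeed, for two factors Minkowski's inequality gives

$$\|g\|_2\le K\big(\mathbb E_{\omega_1}(\mathbb E_{\omega_2}|g|)^2\big)^{1/2}\le K\,\mathbb E_{\omega_2}(\mathbb E_{\omega_1}g^2)^{1/2}\le K^2\|g\|_1,$$

and the general case follows by induction. Thus, for every $m\le M$, the space $E_m$ is $C$-Euclidean, $Y_m\subseteq E_m$, and $V_m=Y_m\oplus E_m^\perp$.

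Let $v^m_\omega\in V_m$ represent evaluation at $\omega$ on $V_m$. Its norm is at most $|\Omega_m|^{1/2}$. For $m<M$, let $(e^m_i)$ be an orthogonal basis of $Y_m$ with $\|e_i^m\|=\sqrt{n_m}$. For $\mathbf j\in\times_{m<M}[n_m]$, put $e_{\mathbf j}=\otimes_{m<M}e^m_{j_m}$. Take an $n\times n$ Hadamard matrix $(\eta_{\mathbf j,i})$ and set

$$e^M_i=n^{-1/2}\sum_{\mathbf j}\eta_{\mathbf j,i}\,e_{\mathbf j}.$$

These vectors form an orthogonal basis of $Y_M$, and each has norm $\sqrt n$.

For (a), let $y=n_m^{-1}\sum_is_ie^m_i$, so that $\|y\|_2\le1$. On $E_m$ we have $|\langle y,g\rangle|\le C\|g\|_1$. By the Hahn–Banach theorem there is $h$ with $\|h\|_\infty\le C$ and $h-y\in E_m^\perp$. Then $h\in V_m$, and $h$ has all the required properties.

For (b), orthogonality of the Hadamard matrix gives $T=n^{-3/2}\sum_{\mathbf j}e_{\mathbf j}\otimes e_{\mathbf j}$, which has norm one. Now take $h_m\in V_m$. The function $g=\otimes_{m<M}h_m$ lies in $E_M$, while $h_M\in Y_M\oplus E_M^\perp$. Therefore

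$$\mathbb E_\omega\prod_{m=1}^Mh_m(\omega_m)=\langle g,h_M\rangle=\frac1n\sum_{\mathbf j}\langle g,e_{\mathbf j}\rangle\langle h_M,e_{\mathbf j}\rangle=\sqrt n\,\langle T,\otimes_mh_m\rangle .$$

This is the second representation. ∎

**Step 3: construction of the kernels.**

In each $\mathcal X_m$ fix pairwise disjoint open balls $B_{m,t}$, $t\in\mathbb N$. This is possible because $\mathcal X_m$ has no isolated points. We put a finite *block* of pairs in $B_{m,t}$, at a scale $r=r_t\le1/t$ that is common to all $m$. Each requirement imposed on $r$ below holds for all sufficiently small $r$ when $t$ is fixed. We suppress $t$ from the notation where possible.

For $m<M$, let $n_m$ be the largest power of two not exceeding $r^{-d_m}/\log(1/r)$, and apply Lemma 12. The assumption on $d_M$ gives $n_M\le r^{-d_M}/\log(1/r)$ as well. Let $\Lambda$ be the largest integer with $\Lambda^M2^\Lambda\le\sqrt n$. We require $\Lambda\ge M$. As $r\to0$,

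$$2^{-\Lambda}=r^{\frac12\sum_{m<M}d_m+o(1)} .\tag{6}$$

Put $\tau=r^{q_*}$.

Since $n_m=o(r^{-d_m})$, the ball concentric with $B_{m,t}$ and of half its radius contains $3r$-separated points $o_m,x'_1,\dots,x'_{n_m}$. The block has two kinds of pairs.

- The *main pairs* are $(x_i,x'_i)$ for $i\in[n_m]$, where $\kappa r\le\rho_m(x_i,x'_i)\le r$.
- The *auxiliary pairs* are $(x_\alpha,o_m)$ for $\alpha=(\omega,\ell,\sigma)\in\Gamma_m:=\Omega_m\times[\Lambda]\times\{\pm1\}$. The points $x_\alpha\ne o_m$ are distinct and lie within distance $\min\{r,\,2^{-t}\tau|\Gamma_m|^{-1/2}\}$ of $o_m$.

For small $r$ all these points lie in $B_{m,t}$. Each block is finite, so functions $\chi_\alpha$ as in Lemma 11 exist, with supports in the corresponding balls. Each main point $x_i$ is at distance at least $\kappa r$ from all other points of its block.

Let $b_0,b_1,\dots$ be the standard basis of $\ell_2$. Put $a_m=p_m-1$ and $a=\min_ma_m>0$. For $\ell\ge1$ define

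$$\Delta^m_\ell=2^{-a_m(\ell-1)}b_{\ell-1}-2^{-a_m\ell}b_\ell .$$

Then

$$\sum_{\ell\ge1}\Delta^m_\ell=b_0,\qquad\|\Delta_\ell^m\|\le C2^{-a\ell}.\tag{7}$$

In $\mathcal K_{m,t}=(V_m\otimes\ell_2)\oplus\mathbb R^{\Gamma_m}$, assign to the main and auxiliary pairs the vectors

$$w_i=2^tr^{p_m}\,e^m_i\otimes b_0,\qquad w_\alpha=\sigma\,2^{t-\ell}r^{p_m}\,v^m_\omega\otimes\Delta^m_\ell+\tau\mathbf 1_\alpha .$$

Here $(\mathbf 1_\alpha)$ is the standard orthonormal basis of $\mathbb R^{\Gamma_m}$. These vectors have norm at most $C2^tr^{p_m-d_m/2}+\tau$, which we require to be at most $1/t$.

We let $k_m$, with feature map $\phi_m$, be the kernel that Lemma 11 gives for $\mathcal K=\bigoplus_t\mathcal K_{m,t}$. It remains to check hypothesis (5).

**Step 4: the components have orders $p_m$.**

Fix $m$, $f\in\mathrm{BL}(\mathcal X_m)$ and $\epsilon\in(0,1]$, and consider block $t$. The vector

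$$u'=\tau^{-1}\sum_{\alpha\in\Gamma_m}\big(f(x_\alpha)-f(o_m)\big)\mathbf 1_\alpha$$

has norm at most $2^{-t}$. It reproduces the auxiliary differences of $f$ exactly, and it is orthogonal to every $w_i$.

If $r\le\epsilon$, the main differences are at most $\epsilon$ in absolute value, and we put $u''=0$. Otherwise choose $j\ge0$ with $2^{-j-1}r\le\epsilon<2^{-j}r$. Take $h$ from Lemma 12(a) for $s_i=(f(x_i)-f(x'_i))/r$, and put

$$\zeta=\sum_{\ell=0}^j2^{a_m\ell}b_\ell,\qquad u''=2^{-t}r^{1-p_m}\,h\otimes\zeta .$$

We have $\langle\zeta,b_0\rangle=1$. Also, $\langle\zeta,\Delta^m_\ell\rangle$ equals 1 for $\ell=j+1$ and 0 otherwise. Consequently

$$\langle u'',w_i\rangle=f(x_i)-f(x'_i),\qquad|\langle u'',w_\alpha\rangle|\le C2^{-j-1}r\le C\epsilon,$$

and

$$\|u''\|\le C2^{-t}(2^j/r)^{a_m}\le C2^{-t}\epsilon^{1-p_m}.$$

Summing $u'+u''$ over the orthogonal blocks gives (5). So $k_m$ is continuous and universal of order $p_m$.

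**Step 5: dependent laws with small HSIC.**

Fix $t$ and put $k=\otimes_mk_m$. For a finitely supported measure write $\mu(\mathbb F)=\int\otimes_m\phi_m\,d\mathbb F$, so that $\|\mu(\mathbb F)\|=\|\mathbb F\|_k$. We reorder tensor factors freely, and a superscript $m$ on a point indicates its space. Put $\gamma=2^{tM}r^{\sum_mp_m}$.

On the main pairs define

$$\mathbb F=\mathbb E_{\mathbf i}\Big[\eta_{\mathbf i}\bigotimes_m\big(\delta_{x^m_{i_m}}-\delta_{x'^{\,m}_{i_m}}\big)\Big].$$

Then $\mu(\mathbb F)=\gamma\,T\otimes b_0^{\otimes M}$. All one-coordinate marginals of $\mathbb F$ vanish. Moreover $|\mathbb F|=2^M\otimes_m\mathbb U_m$, where $\mathbb U_m$ is uniform on the $2n_m$ points of the main pairs.

We cancel most of $\mu(\mathbb F)$ using the auxiliary points, with a sparse-grid truncation in the manner of Smolyak (1963). Let

$$D=\Big\{\boldsymbol\ell\in\{1,2,\dots\}^M:|\boldsymbol\ell|:=\sum_m\ell_m\le\Lambda\Big\},\qquad\theta=n^{-1/2}\sum_{\boldsymbol\ell\in D}2^{|\boldsymbol\ell|}.$$

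The choice of $\Lambda$ gives $0<\theta\le1$. Draw independently

- $\omega$ uniformly from $\Omega_M$,
- $\boldsymbol\ell\in D$ with probability $2^{|\boldsymbol\ell|}/(\theta\sqrt n)$,
- $\sigma$ uniformly from $\{\sigma\in\{\pm1\}^M:\prod_m\sigma_m=-1\}$.

Let $\mathbb Q$ be the law of $\big(x^m_{(\omega_m,\ell_m,\sigma_m)}\big)_{m\in[M]}$, with marginals $\mathbb Q_m$.

At an auxiliary point, $\phi_m(x_\alpha)=\phi_m(o_m)+w_\alpha$. These vectors have norm at most $C$. Deleting the terms $\tau\mathbf 1_\alpha$ therefore changes $\mu(\mathbb Q-\otimes_m\mathbb Q_m)$ by a vector of norm at most $C\tau$.

After this deletion, expand the tensor products. The product of the $\sigma_m$ over any nonempty proper subset of $[M]$ has mean zero. So $\mu(\otimes_m\mathbb Q_m)$ reduces to $\otimes_m\phi_m(o_m)$. In $\mu(\mathbb Q)$, only this same term and the term containing all $M$ signs survive. By Lemma 12(b),

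$$\theta\,\mu(\mathbb Q-\otimes_m\mathbb Q_m)=-\gamma\,T\otimes\sum_{\boldsymbol\ell\in D}\bigotimes_m\Delta^m_{\ell_m}+O(\tau).$$

Set $\mathbb G=\mathbb F+\theta(\mathbb Q-\otimes_m\mathbb Q_m)$. Using (7) and $\|T\|=1$, we get

$$\|\mathbb G\|_k\le\gamma\sum_{|\boldsymbol\ell|>\Lambda}\prod_m\|\Delta^m_{\ell_m}\|+C\tau\le C\gamma\,\Lambda^{M-1}2^{-a\Lambda}+C\tau .$$

By (6), the right side is $r^{q_*+o(1)}$ as $r\to0$ with $t$ fixed. Our last requirement on $r_t$ is that this bound be at most $r_t^{q_*-1/t}$.

Next we bound $\|\mathbb G\|_{BL}$ from below. Each point $\mathbf x_{\mathbf i}=(x^m_{i_m})_m$ is at distance at least $\kappa r$ from every other atom of $\mathbb G$. Hence

$$f_t=\sum_{\mathbf i}\eta_{\mathbf i}\big(\kappa r/2-\rho(\cdot,\mathbf x_{\mathbf i})\big)_+$$

is 1-Lipschitz, satisfies $|f_t|\le r$, and has $\int f_t\,d\mathbb G=\kappa r/2$.

Finally, put

$$\mathbb P=\bigotimes_m\frac{\mathbb U_m+\mathbb Q_m}2+4^{-M}\mathbb G .$$

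The first term dominates $2^{-M}(\otimes_m\mathbb U_m+\otimes_m\mathbb Q_m)$, while $\mathbb G\ge-2^M\otimes_m\mathbb U_m-\otimes_m\mathbb Q_m$. So $\mathbb P\ge0$. All one-coordinate marginals of $\mathbb G$ vanish. Therefore $\mathbb P$ is a probability measure and $\mathbb P-\otimes_m\mathbb P_m=4^{-M}\mathbb G$.

For each $t$ we have thus found a law with

$$W(\mathbb P,\otimes_m\mathbb P_m)\ge c\,r_t,\qquad\mathrm{HSIC}_k(\mathbb P)\le r_t^{\,q_*-1/t}.$$

Since $r_t\to0$, the kernel $k$ is not $\mathcal I$-characteristic of any order $q<q_*$. ∎

### 5.7 Proof of Corollary 8

All upper bounds follow from Theorem 4. The first formula in (i) is the case $M=2$ of the second. For $p=1$, all lower bounds follow from Proposition 6. So let $p>1$ and $1\le d<2p$.

(i) Apply Theorem 7 with $d_1=\dots=d_{M-1}=d$ and $d_M=(M-1)d<2p_M$. Take $\mathcal X_m=[0,1]$ with metric $|x-y|^{1/d_m}$. Then

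$$q_*=(M-1)p+p_M+\tfrac12(M-1)(p-1)d,$$

which tends to $(M-1)p^2+p_M$ as $d\uparrow2p$.

(ii) Let $s=\lfloor M/2\rfloor$. Take the pair of kernels from Theorem 7 with both orders equal to $p$ and both dimensions equal to $d$, so that $q_*=2p+(p-1)d/2$. Let $\mathbb G$ and $f_t$ be as in Step 5. Form the product of $s$ copies of this pair.

The measure $\mathbb G^{\otimes s}$ has bounded total variation and embedding norm at most $r_t^{s(q_*-1/t)}$. The function $s^{-1}r_t^{1-s}f_t^{\otimes s}$ is 1-Lipschitz and bounded by 1. Testing against it gives $\|\mathbb G^{\otimes s}\|_{BL}\ge cr_t$. If $M$ is odd, append one more kernel of order $p$ and a fixed Dirac measure.

It follows that $q_{\rm opt}(p,\dots,p)\ge sq_*$. Letting $d\uparrow2p$ gives the lower bound $s(p^2+p)$. ∎

## References

F. Colasanto, M. Focardi, M. Fornasier and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

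J. Cribeiro-Ramallo, F. Kalinke and Z. Szabó. Unbounded characteristic and universal kernels. arXiv:2610.09731, 2026.

J. C. Guella. Hilbert space embeddings of independence tests and interaction measures of several variables. arXiv:2411.08653, 2024.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 160:59–95, 2005.

C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.

R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305, 2013.

T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *Journal of Machine Learning Research*, 25, 2024.

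G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces*. CBMS Regional Conference Series 60, American Mathematical Society, 1986.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19:271–276, 1974.

C.-J. Simon-Gabriel and B. Schölkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. *Journal of Machine Learning Research*, 19, 2018.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243, 1963.

Z. Szabó and B. K. Sriperumbudur. Characteristic and universal tensor product kernels. *Journal of Machine Learning Research*, 18, 2018.

S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bull. Acad. Polon. Sci.*, 26:691–694, 1978.

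T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *Journal of Machine Learning Research*, 24, 2023.
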